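\documentclass[12pt,reqno]{amsart}
\usepackage{amsfonts,amssymb,a4wide,hyperref}
\numberwithin{equation}{section}
\newtheorem{defi}{Definition}[section]
\newtheorem{thm}[defi]{Theorem}
\newtheorem{lemm}[defi]{Lemma}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{remark}[defi]{Remark}
\newtheorem{assum}[defi]{Assumption}
\newtheorem{prob}[defi]{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Density bounds for jump diffusions]{Density Bounds for Jump Diffusions with Measurable Coefficients and Arbitrary Jump Activity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider jump diffusions with time-independent Borel coefficients, a bounded and uniformly elliptic diffusion coefficient, and jumps whose truncated second moment is bounded. In dimension one, if the drift is the sum of a bounded function and a Lipschitz function, every time-homogeneous Markov solution has a density bounded by $C/\sqrt{t\wedge1}$, where $C$ depends only on these bounds. This extends a finite-activity estimate of Kameh, Bogso, Menoukeu Pamen and Shu, and makes it uniform along the diffusion approximation of an insurance surplus. In every dimension, if the drift is bounded, the semigroup is analytic in time and has densities in $L^{d/(d-1)}$. Time homogeneity is essential. For a scalar Brownian motion perturbed by a bounded drift and by controlled jumps dominated by those of a L\'evy process, we find the exact conditions on the L\'evy measure under which every control yields a density, or a bounded density.
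\end{abstract}

\maketitle

\section{Introduction}

Density estimates allow an irregular coefficient to be replaced by a smooth approximation inside an expectation. They are therefore a basic tool in the control of stochastic differential equations (SDEs) with thresholds. Kameh, Bogso, Menoukeu Pamen and Shu \cite{KBMS} base their maximum principle on such an estimate for the scalar equation
\[
\mathrm dY_t=b(Y_t)\diff t+\sigma(Y_t)\diff B_t+\int_{\R_0}\gamma(Y_{t-},z)\,N(\mathrm dz,\mathrm dt),\qquad Y_0=x,
\]
where $\R_0=\R\setminus\{0\}$. For Lipschitz coefficients, a bounded elliptic $\sigma$ and a finite jump rate $\lambda$, they prove \cite[Theorem B.3]{KBMS} that the density of $Y_t$ satisfies
\begin{equation}\label{eq:source}
\sup_{x,y}\rho^x_t(y)\le C_T\,t^{-1/2},\qquad 0<t\le T.
\end{equation}
Their proof applies the diffusion estimate of \cite{MPZ} after the last jump, and produces a factor of order $1+\sqrt{\lambda T}$. Their insurance application, on the other hand, uses a diffusion approximation, a regime in which $\lambda\to\infty$ while the variance of the jumps stays fixed. This raises the question of whether the variance alone controls $C_T$.

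There are two established routes to density estimates with infinitely many jumps. The first gives pointwise bounds under structural hypotheses. Chen and Kumagai \cite{CK} allow measurable coefficients but require a symmetric generator. Chen, Hu, Xie and Zhang \cite{CHXZ} treat non-symmetric operators in dimension $d\ge2$, with a H\"older continuous diffusion matrix and a jump kernel dominated by a stable one. The second route is Krylov's estimate \cite{Krylov}, extended to jumps by Lepeltier and Marchal \cite{LM}. It needs no regularity, but it is integrated in time. The absolute continuity theorem of Bogachev, R\"ockner and Shaposhnikov \cite{BRS} likewise concerns space-time measures.

Passing from integrated bounds to a fixed time is a real difficulty, even without jumps. Escauriaza \cite{Esc} bounds fundamental solutions of nondivergence equations in terms of adjoint solutions. Fabes and Kenig \cite{FK} show that a continuous, elliptic, time-dependent diffusion coefficient can produce a singular law. The concentration caused by a controlled variance is studied in \cite{BS,McN,GPZ}.

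We show that time homogeneity is enough to make this passage, for arbitrary jumps with a bounded truncated second moment. Theorem \ref{thm:main} proves \eqref{eq:source} for every scalar time-homogeneous Markov solution with such jumps, a bounded elliptic $\sigma$, and a drift that is bounded plus Lipschitz. No continuity of $\sigma$ or $\gamma$, no symmetry and no dominating L\'evy measure is required. Theorem \ref{thm:analytic} gives analyticity in time and an $L^{d/(d-1)}$ bound in every dimension when the drift is bounded. To our knowledge, neither statement was known in this generality.

The proof rests on the fact that the position of the process cannot serve as a clock: no function of $Y_t$ stays close to $e^{i\omega t}$. A quantitative form of this fact continues the resolvent across the imaginary axis, and Laplace inversion then turns occupation bounds into fixed-time bounds.

As an application, we consider an insurer who adjusts the retained part of each claim over time, with a constant diffusion coefficient and a bounded drift. Let $m(r)$ be the second moment of the L\'evy measure on $[-r,r]$. Every control yields a bounded density if and only if $\int_0^1m(r)\diff r/r<\infty$. Every control yields a density if and only if $\int_0^1m(r)^2\diff r/r<\infty$.

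Section \ref{sec:prelim} formulates the problem and states two occupation estimates. Section \ref{sec:main} contains the main results and their proofs. Section \ref{sec:appl} treats controlled jumps. The supporting estimates are proved in the appendices.

\section{A motivating example and preliminary results}\label{sec:prelim}

\subsection{Motivating example and problem formulation}

\subsubsection{Motivating example}
Add proportional reinsurance to the corridor model of \cite{KBMS}. With a bounded premium rule $\alpha$ and a retention rule $a:\R\to[0,1]$, the surplus satisfies
\begin{equation}\label{eq:surplus}
-\mathrm dY_t=\big(\delta Y_t+\alpha(Y_t)-\beta\sgn(Y_t)\one_{\{|Y_t|>H\}}\big)\diff t+\sigma\diff B_t+a(Y_{t-})\diff L^n_t .
\end{equation}
Here $\sigma>0$, and $L^n$ is a compensated compound Poisson process with rate $n\lambda$ and claims distributed as $Z/\sqrt n$, where $\E Z^2<\infty$. The diffusion approximation is the limit $n\to\infty$. The time since the last claim is of order $1/n$, so the smoothing produced after that claim disappears in the limit.

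\subsubsection{General problem formulation}
Let $B$ be a $d$-dimensional Brownian motion. Let $N$ be a Poisson random measure for the same filtration, with $\sigma$-finite intensity $\nu(\mathrm dz)\diff t$ and compensated version $\widetilde N$. Let $b:\R^d\to\R^d$, $\sigma:\R^d\to\R^{d\times d}$ and $\gamma:\R^d\times\R_0\to\R^d$ be Borel. Write $\gamma^0=\gamma\one_{\{|\gamma|\le1\}}$ and $\gamma^1=\gamma-\gamma^0$, and consider
\begin{equation}\label{eq:sde}
\mathrm dY_t=b(Y_t)\diff t+\sigma(Y_t)\diff B_t+\int\gamma^0(Y_{t-},z)\widetilde N(\mathrm dz,\mathrm dt)+\int\gamma^1(Y_{t-},z)N(\mathrm dz,\mathrm dt).
\end{equation}

\begin{defi}
A \emph{Markov solution} is a family of weak solutions of \eqref{eq:sde} on $[0,\infty)$, one for each starting point $x$, whose laws $\PP_x$ are Borel in $x$ and form a time-homogeneous Markov family.
\end{defi}

Well-posed equations, such as those with Lipschitz coefficients or the threshold equations of \cite{PSX}, provide examples. We do not assume uniqueness, nor the Feller or strong Markov property.

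\begin{assum}\label{ass}
There is $K\ge3$ such that, for all $y$ in a given open set $D\subseteq\R^d$,
\[
\sigma\sigma^{\top}(y)\ge K^{-1}\mathrm{Id},\qquad \operatorname{tr}\sigma\sigma^\top(y)+\int_{\R_0}\big(|\gamma(y,z)|^2\wedge1\big)\nu(\mathrm dz)\le K .
\]
\end{assum}

\begin{prob}
Does \eqref{eq:source} hold with a constant that depends on $\sigma$, $\gamma$ and $\nu$ only through $K$? What remains true when the jumps are controlled?
\end{prob}

\subsection{Occupation estimates for the killed process}\label{sec:killed}
Fix a Markov solution. Suppose that Assumption \ref{ass} holds on $D$ and that
\begin{equation}\label{eq:v}
|b|\le Kv\quad\text{on }D,\quad\text{for some }v\ge1 .
\end{equation}
Set $h_0=(4Kv)^{-2}$. Unless stated otherwise, $c,C>0$ depend only on $K$ and $d$. It will be important that they do not depend on $v$ or $D$.

Let $\zeta$ be the first time at which $Y_t$ or $Y_{t-}$ lies outside $D$. For $x\in D$ and bounded complex Borel $f$, put
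\[
P_tf(x)=\E_x\big[f(Y_t)\one_{\{t<\zeta\}}\big],\qquad R_\lambda f(x)=\int_0^\infty e^{-\lambda t}P_tf(x)\diff t,\quad\re\lambda>0 .
\]
By the Markov property, $(P_t)$ is a semigroup and $(R_\lambda)$ satisfies the resolvent identity. Operator norms refer to the supremum norm on $D$.

Given $x\in D$, let $\bar Y$ agree with $Y$ up to $\zeta$ and evolve afterwards with all coefficients frozen at $x$. Then
\[
\bar Y=x+A+M+J,
\]
where $A$ is the drift part, $M$ is a square-integrable martingale, and $J$ is the sum of the jumps of size greater than one, which we call \emph{large}. We have $|A'|\le Kv$ and $\operatorname{tr}\mathrm d\langle M\rangle_t\le K\diff t$, and large jumps occur with intensity at most $K$.

The first lemma is a form of Krylov's estimate; compare \cite{Krylov,LM}.

\begin{lemm}\label{lem:occ}
For every bounded stopping time $\tau$, every $h\le h_0$ and every bounded Borel $f\ge0$,
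\begin{equation}\label{eq:occ}
\E\Big[\int_\tau^{\tau+h}f(\bar Y_s)\diff s\,\Big|\,\F_\tau\Big]\le C\sqrt h\,\|f\|_{L^d}.
\end{equation}
Consequently, $\|R_{1/t}f\|_\infty\le C(\sqrt t+vt)\|f\|_{L^d}$ for all $t>0$.
\end{lemm}

\begin{lemm}\label{lem:ball}
Suppose also that $d=1$, and that either $b\ge v$ on $D$ or $b\le-v$ on $D$. Then $\|R_1f\|_\infty\le Cv^{-1}\|f\|_{L^1}$ for every bounded Borel $f\ge0$.
\end{lemm}

\begin{proof}[Proof of Lemmas \ref{lem:occ} and \ref{lem:ball}]
See Appendix \ref{app:prelim}.
\end{proof}

\section{Fixed-time density estimates}\label{sec:main}

\subsection{Main results}

\begin{thm}\label{thm:main}
Let $d=1$, let Assumption \ref{ass} hold on $\R$, and suppose that
\begin{equation}\label{eq:drift}
|b(y)-b(y')|\le K(1+|y-y'|),\qquad y,y'\in\R .
\end{equation}
For every Markov solution of \eqref{eq:sde}, every $x\in\R$ and every $t>0$, the law of $Y_t$ under $\PP_x$ has a density $\rho_t^x$, and
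\[
\|\rho^x_t\|_{L^\infty}\le\frac{C}{\sqrt{t\wedge1}},
\]
where $C$ depends only on $K$.
\end{thm}

\begin{remark}
Condition \eqref{eq:drift} holds for the sum of a bounded Borel function and a Lipschitz function. The theorem contains \cite[Theorem B.3]{KBMS}, because at a finite rate $\lambda$ the compensation of $\gamma^0$ changes the drift by at most $\lambda$. For \eqref{eq:surplus}, both the variance of the jumps and the compensator of the large jumps are bounded by $\lambda\E Z^2$. The estimate for its Markov solutions is therefore uniform in $n$ and in the retention rule.
\end{remark}

\begin{thm}\label{thm:analytic}
Let $d\ge1$, and consider a Markov solution of \eqref{eq:sde}.
\begin{itemize}
\item[(i)] Suppose that Assumption \ref{ass} holds on $\R^d$ and that $|b|\le K$. For bounded Borel $f$, the function $t\mapsto\E_xf(Y_t)$ is real analytic on $(0,\infty)$. For $k\ge0$ and $0<t\le1$,
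\[
\big|\partial_t^k\,\E_xf(Y_t)\big|\le C^{k+1}k!\,t^{-k}\min\big\{\|f\|_\infty,\ t^{-1/2}\|f\|_{L^d}\big\}.
\]
In particular, $Y_t$ has a density with $\|\rho^x_t\|_{L^{d/(d-1)}}\le Ct^{-1/2}$ for $0<t\le1$.
\item[(ii)] Suppose only that $b$ is locally bounded and that Assumption \ref{ass} holds on each ball, with $K$ depending on the ball. Then $Y_t$ has a density for every $t>0$ and every starting point.
\end{itemize}
\end{thm}

\begin{remark}
Boundedness of the density is special to $d=1$. Brownian motion that is reset to the origin at rate one has density at least $\int_0^te^{-s}(2\pi s)^{-d/2}e^{-|y|^2/2s}\diff s$, which is unbounded near $y=0$ when $d\ge2$.
\end{remark}

\textbf{Proof strategy.} The argument has three steps.
\begin{enumerate}
\item We show that no function of the position tracks the time (Lemma \ref{lem:clock}).
\item We deduce a bound for $P_t$ in terms of $R_{1/t}$, with explicit dependence on the size $v$ of the drift (Proposition \ref{prop:transfer}).
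\item We localise. Where the drift is large, the factor $v$ lost in Step 2 is recovered from Lemma \ref{lem:ball}.
\end{enumerate}
The next two statements are in the setting of Section \ref{sec:killed}.

\begin{lemm}\label{lem:clock}
For all $x\in D$, all $0<h\le h_0$ and all Borel $f:\R^d\to\mathbb C$ with $|f|\le1$,
\[
\E\int_0^h\Big(1-\re\big(e^{-it/h}f(\bar Y_t)\big)\Big)\diff t\ge ch .
\]
\end{lemm}

\begin{prop}\label{prop:transfer}
For bounded Borel $f$ and $x\in D$, the function $t\mapsto P_tf(x)$ is smooth on $(0,\infty)$. For all $k\ge0$ and $t>0$,
\[
|\partial_t^kP_tf(x)|\le C^{k+1}k!\,\Big(\frac1t+\frac v{\sqrt t}\Big)^{k+1}\big\|R_{1/t}|f|\big\|_\infty .
\]
\end{prop}

Obtaining analyticity from a strict improvement of a trivial norm bound is in the spirit of Kato's criterion \cite{Kato}. To handle low frequencies we take powers of the test function, as in the proof that the peripheral spectrum of a positive semigroup is cyclic \cite{Nagel}.

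\subsection{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It suffices to prove $\E_xf(Y_t)\le Ct^{-1/2}\|f\|_{L^1}$ for $t\le1/(8K)$ and bounded Borel $f\ge0$ supported in some interval $[y_0-1,y_0+1]$. General $f$ follow by summation, and larger times by the Markov property.

\emph{The killed process.} Put $w=|b(y_0)|$ and
\[
D=\{y:|y-y_0|<3+w/(4K)\}.
\]
By \eqref{eq:drift}, $|b-b(y_0)|\le4K+w/4$ on $D$. If $w\le16K$, then \eqref{eq:v} holds with $v=24$. If $w>16K$, then $b$ has constant sign on $D$ and $w/2\le|b|\le3w/2$ there. In that case \eqref{eq:v} and the hypothesis of Lemma \ref{lem:ball} hold with $v=w/2$. We claim that in both cases
\begin{equation}\label{eq:killed}
\|P_sf\|_\infty\le Cs^{-1/2}\|f\|_{L^1},\qquad0<s\le1 .
\end{equation}
If $v\sqrt s\le24$, this follows from Proposition \ref{prop:transfer} and Lemma \ref{lem:occ}. Otherwise $v>24$, so Lemma \ref{lem:ball} applies. Since $R_{1/s}f\le R_1f$, Proposition \ref{prop:transfer} then gives $\|P_sf\|_\infty\le Cvs^{-1/2}\cdot v^{-1}\|f\|_{L^1}$.

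\emph{Removal of the killing.} Let $Z_s=Y_s-x-\int_0^sb(Y_u)\diff u$, and for $j\ge0$ set
\[
s_j=(1-2^{-j})t,\qquad\varepsilon_j=\frac1{(j+1)(j+2)} .
\]
Let $E_j$ be the event that the oscillation of $Z$ on $[s_j,s_{j+1}]$ exceeds $\varepsilon_j$. It is determined by the path of $Y$ up to $s_{j+1}$. Doob's inequality and the bound on the intensity of large jumps give
\[
\PP_x(E_j)\le C2^{-j}t\,\varepsilon_j^{-2}.
\]
Almost surely, only finitely many $E_j$ occur and $Z$ does not jump at $t$.

Suppose that $f(Y_t)>0$ and that no $E_i$ with $i\ge j$ occurs. Since $\sum\varepsilon_i=1$, the oscillation of $Z$ on $[s_j,t]$ is at most one. Hence $S=\sup_{[s_j,t]}|Y-y_0|$ satisfies
\[
S\le2+t\big(w+K(1+S)\big),\qquad\text{so that}\qquad S\le\frac{17}7+\frac w{7K}.
\]
The path and its left limits therefore stay in $D$ on $[s_j,t]$. Decompose according to the last $j$, if any, for which $E_j$ occurs. The Markov property at $s_{j+1}$ and \eqref{eq:killed} yield
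\begin{align*}
\E_xf(Y_t)&\le\|P_tf\|_\infty+\sum_{j\ge0}\PP_x(E_j)\,\|P_{2^{-j-1}t}f\|_\infty\\
&\le C\|f\|_{L^1}\Big(t^{-1/2}+t^{1/2}\sum_{j\ge0}2^{-j/2}(j+2)^4\Big)\le Ct^{-1/2}\|f\|_{L^1}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:analytic}]
For (i), apply Proposition \ref{prop:transfer} with $D=\R^d$ and $v=1$. Bound $R_{1/t}|f|$ either by $t\|f\|_\infty$ or by Lemma \ref{lem:occ}. The factorial bounds give analyticity, and the density estimate follows by duality.

For (ii), let $f$ be the indicator of a Lebesgue null Borel set and let $D$ be a ball centred at $x$. The same two results give $P_tf(x)=0$. As the radius tends to infinity, so does $\zeta$. Hence $\E_xf(Y_t)=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:clock}]
Let $n\ge2$ be an integer, to be chosen in terms of $K$ and $d$, and put $\ell=h/n$.

\emph{Returns to the starting point.} We first find times $t_j\in[j\ell,(j+1)\ell]$, for $0\le j\le n-2$, such that the events $E_j=\{|\bar Y_{t_j}-x|\le\sqrt\ell\}$ satisfy
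\begin{equation}\label{eq:return}
\PP(E_j)\ge p(n,K)>0 .
\end{equation}
Let $Z=A+M$ and $\Lambda=Kv+2Kn/\sqrt\ell$. By ellipticity and Girsanov's theorem, there is a measure $\QQ$ on $\F_h$ under which $Z$ acquires the additional drift $-\Lambda Z/|Z|$, with $0/0=0$, and the compensator of $N$ is unchanged. Moreover,
\[
\E\big[(\mathrm d\QQ/\mathrm d\PP)^2\big]\le e^{K\Lambda^2h}\le e^{K(1+2Kn^{3/2})^2}.
\]
It\^o's formula gives
\[
0\le\E_\QQ|Z_h|^2\le Kh-2(\Lambda-Kv)\int_0^h\E_\QQ|Z_t|\diff t ,
\]
so the last integral is at most $\ell^{3/2}/4$. Each interval $[j\ell,(j+1)\ell]$ thus contains a time $t_j$ with $\E_\QQ|Z_{t_j}|\le\sqrt\ell/4$. Allowing for a large jump, we get $\QQ(E_j)\ge1-\frac14-Kh\ge\frac12$. The Cauchy--Schwarz inequality now gives \eqref{eq:return}.

\emph{A volume count.} By Chebyshev's inequality there is $R=R(K)$ such that the ball $U$ of centre $x$ and radius $R\sqrt\ell$ satisfies
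\[
\PP(\bar Y_t\notin U\mid\F_{t_j})\le\tfrac14\quad\text{on }E_j,\qquad t\in[t_j,t_j+\ell].
\]
Define the Borel sets
\[
S_j=\big\{y\in U:\ \re(e^{-it/h}f(y))>\cos(1/n)\ \text{for some }t\in[t_j,t_j+\ell]\big\}.
\]
Since $|f|\le1$, the inequality in this definition forces $t/h$ to be within $1/n$ of $\arg f(y)$ modulo $2\pi$. For fixed $y$, the times $t\in[0,h]$ that satisfy it form a set of diameter at most $2\ell$. Each $y$ therefore belongs to at most five of the sets $S_j$, and some $j$ has $|S_j|\le5|U|/(n-1)$. For this $j$, Lemma \ref{lem:occ} gives
\[
\E\Big[\int_{t_j}^{t_j+\ell}\one_{S_j}(\bar Y_t)\diff t\,\Big|\,\F_{t_j}\Big]\le C\ell\,n^{-1/d},
\]
with $C$ independent of $n$. Fix $n$ so that the right side is at most $\ell/4$.

On $E_j$, the conditional expected time spent in $U\setminus S_j$ during $[t_j,t_j+\ell]$ is then at least $\ell/2$. At such times the integrand in the lemma is at least $1-\cos(1/n)$, and it is always nonnegative. The lemma follows with $c=p(n,K)(1-\cos(1/n))/(2n)$.
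\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:transfer}]
\emph{A strict resolvent bound.} Fix a real $\omega\ne0$ and set
\[
n=\lceil1/(h_0|\omega|)\rceil,\qquad\mu=n|\omega|,\qquad h=1/\mu\le h_0 .
\]
We have $1-\re w^n\le n^2(1-\re w)$ for $|w|\le1$. Indeed, this holds on the unit circle, and both sides are harmonic. Let $|f|\le1$, extended by zero outside $D$, and put $w_t=e^{-i\omega t}f(\bar Y_t)$. Then
\[
1-\re(w_t)\one_{\{t<\zeta\}}\ge\tfrac12(1-\re w_t)\ge\frac{1-\re w_t^n}{2n^2}.
\]
Apply Lemma \ref{lem:clock} to $f^n$, or to its conjugate if $\omega<0$. This gives
\[
\frac1\mu-\re R_{\mu+i\omega}f(x)=\E\int_0^\infty e^{-\mu t}\big(1-\re(w_t)\one_{\{t<\zeta\}}\big)\diff t\ge\frac c{\mu n^2}.
\]
Multiplying $f$ by unimodular constants, we obtain $\|R_{\mu+i\omega}\|\le(1-cn^{-2})/\mu$. Also $\mu/n^2=|\omega|/n\ge\frac12\min\{|\omega|,h_0\omega^2\}$. Hence, for some $c_1=c_1(K,d)\in(0,1]$,
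\[
\|R_{\mu+i\omega}\|\le\frac1{\mu+\psi(\omega)},\qquad\text{where }\psi(\omega)=c_1\min\{|\omega|,\omega^2/v^2\}.
\]

\emph{Analytic continuation.} The Neumann series continues $R_\lambda$ to the open disc of centre $\mu+i\omega$ and radius $\mu+\psi(\omega)$. If two such discs meet, their intersection is convex and contains a point of the segment joining their centres. That segment lies in the right half-plane, so the continuations agree. The resolvent identity persists, and
\begin{equation}\label{eq:res}
\|R_{a+i\omega}\|\le\frac2{a+\psi(\omega)},\qquad a>-\psi(\omega).
\end{equation}
For $a\le\mu$ this follows by summing the series. For $a>\mu$ it follows from $\|R_{a+i\omega}\|\le1/a$ and $\psi(\omega)\le\mu$. For $\omega=0$ it is trivial.

\emph{Inversion.} Fix $t>0$, and let $\Gamma$ be the Lipschitz curve
\[
\lambda(\omega)=\frac1t-\frac{\psi(\omega)}2+i\omega,\qquad\omega\in\R .
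\]
On $\Gamma$ we have $R_\lambda=\big(\mathrm{Id}+\frac12\psi(\omega)R_\lambda\big)R_{1/t+i\omega}$. By \eqref{eq:res},
\begin{equation}\label{eq:contour}
\|R_\lambda f\|_\infty\le3\big\|R_{1/t}|f|\big\|_\infty,\qquad\lambda\in\Gamma .
\end{equation}
We claim that
\begin{equation}\label{eq:inv}
P_sf(x)=\frac1{2\pi i}\int_\Gamma e^{\lambda s}R_\lambda f(x)\diff\lambda,\qquad s>0 .
\end{equation}
By \eqref{eq:res}, $\|R_\lambda\|=O(1/|\lambda|)$ at infinity, on and to the right of $\Gamma$. Fubini's theorem and Cauchy's formula then show that the two sides have the same Laplace transform on $(1/t,\infty)$. For bounded continuous $f$, both sides are right-continuous in $s$, so they coincide. Each $R_\lambda$ is a norm-convergent series of kernels, so both sides are stable under bounded pointwise limits in $f$. Thus \eqref{eq:inv} holds for all bounded Borel $f$.

Put $\Theta=t^{-1}+vt^{-1/2}$. Then $t\psi(\omega)\ge c_1(|\omega|/\Theta-1)$ and $|\lambda(\omega)|\le\Theta+2|\omega|$. Differentiating \eqref{eq:inv} at $s=t$ and using \eqref{eq:contour}, we find
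\[
|\partial^k_tP_tf(x)|\le C\big\|R_{1/t}|f|\big\|_\infty\int_\R(\Theta+2|\omega|)^ke^{-c_1|\omega|/(2\Theta)}\diff\omega .
\]
The integral is at most $C^{k+1}k!\,\Theta^{k+1}$.
\end{proof}

\section{Application: controlled retention of claims}\label{sec:appl}

By Theorem \ref{thm:main}, a stationary retention rule cannot concentrate the surplus. We now determine what a time-dependent rule can do.

Let $d=1$ and $0<T\le1$, and assume that $\int(z^2\wedge1)\nu(\mathrm dz)\le K$. An \emph{admissible control} is a pair of predictable processes $b_s$ and $\gamma_s(z)$ with $|b_s|\le K$ and $|\gamma_s(z)|\le|z|$. The state is
\[
X_t=x+\int_0^tb_s\diff s+B_t+\int_0^t\!\int_{|z|\le1}\gamma_s(z)\widetilde N(\mathrm dz,\mathrm ds)+\int_0^t\!\int_{|z|>1}\gamma_s(z)N(\mathrm dz,\mathrm ds).
\]
A \emph{retention feedback} is a control with $b_s=0$ and $\gamma_s(z)=a(s,X_{s-})z$, where $a$ is Borel, takes values in $[0,1]$, and is Lipschitz in space uniformly on compact subsets of $[0,T)$. The closed-loop equation has a unique strong solution on $[0,T)$, which extends to $T$ because $a$ is bounded. Set
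\[
m(r)=\int_{|z|\le r\wedge1}z^2\,\nu(\mathrm dz),\qquad I(r)=\int_r^1m(u)\frac{\mathrm du}u,\qquad\kappa=\sqrt{\frac2{\pi e}} .
\]
Note that $I(0)=\int_{|z|\le1}z^2\log(1/|z|)\,\nu(\mathrm dz)$.

\begin{thm}\label{thm:bounded}
\leavevmode
\begin{itemize}
\item[(i)] For every admissible control, $y\in\R$ and $0<r\le1$,
\[
\PP(|X_T-y|\le r)\le CrT^{-1/2}e^{CI(r)} .
\]
If $I(0)<\infty$, then $X_T$ has a density bounded by $Ce^{CI(0)}T^{-1/2}$.
\item[(ii)] If $I(0)=\infty$, then for fixed $x$, $y$ and $T$,
\[
\sup_{(b,\gamma)}\PP(|X_T-y|\le r)=r\exp\big\{(\kappa+o(1))I(r)\big\}\qquad\text{as }r\downarrow0 .
\]
A single retention feedback has the same asymptotics. Under it, $X_T$ has no bounded density.
\end{itemize}
\end{thm}

\begin{thm}\label{thm:ac}
\leavevmode
\begin{itemize}
\item[(i)] If $\int_0^1m(r)^2\diff r/r<\infty$, then under every admissible control $X_T$ has a density, which belongs to $L^p$ for all $1\le p<\infty$.
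\item[(ii)] If the integral diverges, there is a retention feedback under which the law of $X_T$ is singular with respect to Lebesgue measure. The function $a$ can be chosen uniformly continuous on $[0,T]\times\R$, smooth for $t<T$, and uniformly as close as desired to any constant $a_0\in(0,1)$.
\end{itemize}
\end{thm}

For example, let $\nu(\mathrm dz)=z^{-3}(\log1/z)^{-1-\theta}\diff z$ on $(0,\frac12)$, with $\theta>0$. Densities are always bounded if $\theta>1$. They exist but may be unbounded if $\frac12<\theta\le1$, and they may fail to exist if $\theta\le\frac12$.

The number $\kappa/2$ is the first-order coefficient of the anomalous exponent of Barenblatt's equation \cite{BS,GMOL}. Theorem \ref{thm:ac}(ii) is a counterpart of the example in \cite{FK}, here with a constant diffusion coefficient. Its proof adapts the orthogonality argument for singular Riesz products \cite{BM,Zyg}.

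We use the following notation. For a function $F$, write $F_r=r^{-1}F(\cdot/r)$, and let $\phi$ be the standard normal density. Define
\begin{gather*}
\J_sf(y)=b_sf'(y)+\int\big(f(y+\gamma_s(z))-f(y)-\one_{\{|z|\le1\}}\gamma_s(z)f'(y)\big)\nu(\mathrm dz),\\
\mu_s(r)=\int_{|z|\le r\wedge1}\gamma_s(z)^2\nu(\mathrm dz),\qquad
\eta(r)=r+\int_{|z|\le1}z^2\min\Big\{\frac{|z|}r,\frac r{|z|}\Big\}\nu(\mathrm dz).
\end{gather*}
Then $0\le\mu_s\le m$, and $m(r),\eta(r)\to0$ as $r\downarrow0$. By Tonelli's theorem, $\int_0^2\eta(r)\diff r/r\le C$ and $\sum_{k\ge0}\eta(Q^{-k})<\infty$ for $Q\ge2$. For $f\in C_b^2$ and $t'\le t$, It\^o's formula gives
\begin{equation}\label{eq:duh}
\E f(X_t)=\E(f*\phi_{\sqrt{t-t'}})(X_{t'})+\int_{t'}^t\E\,\J_s(f*\phi_{\sqrt{t-s}})(X_s)\diff s ,
\end{equation}
and the same identity holds conditionally on $\F_{t'}$. Finally, set
\begin{align*}
V(r)&=1+\sup\big\{u^{-1}\PP(|X_s|\le u):\ u\ge r,\ 0\le s\le T,\ T-s\le u^2\big\},\\
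G(r)&=\E\,\phi_r(X_{T-r^2}),\qquad0<r\le\sqrt T .
\end{align*}
The function $V$ is finite and nonincreasing.

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
By translation, we may take $y=0$.

(i) Let $r\le\sqrt T$ and $t\in[T-r^2,T]$. Apply \eqref{eq:duh} with $f=\phi_r$ and $t'=0$, and substitute $u^2=r^2+t-s\ge T-s$. Lemma \ref{lem:flat}(i) gives
\[
r^{-1}\PP(|X_t|\le r)\le CT^{-1/2}+C\int_r^2(m+\eta)(u)V(u)\frac{\mathrm du}u .
\]
For $r\ge\sqrt T$, the left side is at most $T^{-1/2}$. Hence $V(r)$ obeys the same bound, and Gronwall's inequality gives $V(r)\le CT^{-1/2}e^{CI(r)}$.

(ii) Constants may now depend on $x$, $T$ and $\nu$, but not on the control. Put $G^*(r)=\max_{[r,\sqrt T]}G$, so that $G^*\ge\phi_{\sqrt T}(x)>0$. Apply Lemma \ref{lem:flat}(ii) to a Schwartz function $F\ge\one_{[-1,1]}$. For a small enough $r_0$, we obtain $V(r)\le1+r_0^{-1}+CG^*(r)+\frac12V(r)$. Thus $V\le CG^*$. By \eqref{eq:duh} and Lemma \ref{lem:flat}(i), $G$ is locally absolutely continuous and, for almost every $r$,
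\begin{equation}\label{eq:ode}
-rG'(r)=\E\big[\mu_s(r)(\phi'')_r(X_s)\big]+O\big(\eta(r)G^*(r)\big),\qquad s=T-r^2 .
\end{equation}
Observe that $\int(\phi'')^+=2\phi(1)=\kappa$. Fix $\varepsilon>0$.

For the upper bound, choose a Schwartz function $F\ge(\phi'')^+$ with $\int F\le\kappa+\varepsilon$. By Lemma \ref{lem:flat}(ii),
\[
-rG'(r)\le\big((\kappa+2\varepsilon)m(r)+C\eta(r)\big)G^*(r)
\]
for $r\le r_\varepsilon$, while $-rG'\le CG^*$ for $r>r_\varepsilon$. Gronwall's inequality gives $V(r)\le C_\varepsilon e^{(\kappa+2\varepsilon)I(r)}$, uniformly in the control.

For the lower bound, take the retention feedback
\[
a(t,y)=\one_{\{r<r_1\}}\min\big\{1,\,r^{-2}(|y|-r)^+\big\},\qquad r=\sqrt{T-t},
\]
where $r_1<\sqrt T$. Then $G$ is constant on $[r_1,\sqrt T]$. We have $\mu_s(r)=a^2m(r)$, and $a$ vanishes where $(\phi'')_r<0$. Hence \eqref{eq:ode} gives $-rG'\ge-C\eta G^*$. Choose $r_1$ so that $C\int_0^{r_1}\eta(r)\diff r/r\le\frac12$. Integration gives $G\ge G^*/2$, and therefore $V\le CG$.

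Choose $F\in C_c^\infty(\{|y|>1\})$ with $0\le F\le(\phi'')^+$ and $\int F\ge\kappa-\varepsilon$. For small $r$ we have $a^2(\phi'')_r\ge F_r$. By \eqref{eq:ode} and Lemma \ref{lem:flat}(ii),
\[
-r(\log G)'(r)\ge(\kappa-2\varepsilon)m(r)-C\eta(r)
\]
for small $r$, so $G(r)\ge c_\varepsilon e^{(\kappa-2\varepsilon)I(r)}$. Finally, Lemma \ref{lem:flat}(ii), applied to a nonzero smooth $F$ with $0\le F\le\one_{[-1,1]}$, shows that $\PP(|X_T|\le r)\ge c\,rG(r)$ for small $r$. The feedback does not depend on $\varepsilon$, so the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ac}]
(i) It suffices to treat $p\ge2$. Let $q$ be the conjugate exponent, and allow constants to depend on $p$. Put $g_r(y)=\E\phi_r(y-X_{T-r^2})$. Take $f\in C_c^\infty$ with $\|f\|_{L^q}=1$, and write $f^r=f*\phi_r$.

In the notation of Lemma \ref{lem:exp}, $(f^r)^*_{r,r}\le C|f|*\phi_r*\phi_r$. Hence
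\[
\E(f^r)^*_{r,r}(X_{T-r^2}+h)\le C\|g_r\|_{L^p}\qquad\text{for every }h\in\R .
\]
Covering $[-\ell,\ell]$ by intervals of length $2r$, we see that the lemma applies to $f^r$ at time $T-r^2$ with $\Lambda=C\|g_r\|_{L^p}$. Moreover, $\|f^r\|_\infty\le Cr^{-1/q}$. Since $\phi_{r/\sqrt2}\le\sqrt2\,\phi_r$, we also have
\[
\E|(f^r)''(X_{T-r^2})|\le\sqrt2\int_\R|(f^{r/\sqrt2})''|\,g_r\diff y .
\]
Applying \eqref{eq:duh} to $f^r$ on $[0,T-r^2]$ therefore gives
\[
\Big|\int fg_r\Big|\le CT^{-1/(2q)}+C\int_r^{\sqrt T}\Big(\eta(u)\|g_u\|_{L^p}+m(u)\int_\R u^2|(f^{u/\sqrt2})''|\,g_u\diff y\Big)\frac{\mathrm du}u .
\]
The Littlewood--Paley inequality for the heat semigroup \cite[Chapter IV]{Stein} states that
\[
\Big\|\Big(\int_0^\infty|u^2(f^u)''|^2\frac{\mathrm du}u\Big)^{1/2}\Big\|_{L^q}\le C_q\|f\|_{L^q},\qquad1<q<\infty .
\]
Use the Cauchy--Schwarz inequality in $u$, H\"older's inequality in $y$, and Minkowski's inequality in $L^{p/2}$. The term containing $m$ is then at most
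\[
C\Big(\int_r^{\sqrt T}m(u)^2\|g_u\|_{L^p}^2\frac{\mathrm du}u\Big)^{1/2}.
\]
Taking the supremum over $f$, squaring, and using $\int_0^1\eta(u)\diff u/u\le C$, we get
\[
\|g_r\|_{L^p}^2\le CT^{-1/q}+C\int_r^{\sqrt T}(m^2+\eta)(u)\,\|g_u\|_{L^p}^2\frac{\mathrm du}u .
\]
By Gronwall's inequality, $(g_r)$ is bounded in $L^p$. Since $g_r(y)\diff y$ converges weakly to the law of $X_T$ as $r\downarrow0$, assertion (i) follows.

(ii) \emph{The feedback.} Fix a nonzero $\chi\in C_c^\infty((1,2))$ with $0\le\chi\le1$, and an integer $Q\ge2$ to be chosen below. Put $\xi_k=Q^k$ and $m_k=m(1/\xi_k)$. All indices start at a value $k_0$ for which $m_{k_0}\le1$ and $2\xi_{k_0}^{-2}\le T$. Since $m$ is monotone, $\sum m_k^2=\infty$. For a small $\varepsilon>0$, set
\[
\varepsilon_k=\varepsilon\Big(1+\sum_{j\le k}m_j^2\Big)^{-1/2},\qquad w_k=\varepsilon_km_k .
\]
Then $\varepsilon_k\downarrow0$ and $\varepsilon_{k+1}\ge\varepsilon_k/2$. By the Abel--Dini theorem, $\sum w_k^2=\infty$. Define $a>0$ by
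\[
a(t,y)^2=a_0^2-\sum_k\varepsilon_k\,\chi\big(\xi_k^2(T-t)\big)\cos(\xi_ky).
\]
The summands have disjoint time supports, so $a$ has the stated properties when $\varepsilon$ is small.

\emph{The bias of each frequency.} Put $\theta_k=(1+a_0^2m_k)/2\in[\frac12,1]$ and
\[
f_k(t,y)=e^{-\theta_k\xi_k^2(T-t)}\cos(\xi_ky).
\]
By \eqref{eq:cos},
\[
\big(\partial_t+\tfrac12\partial_y^2+\J_t\big)f_k=\tfrac12m_k\xi_k^2(a_0^2-a^2)f_k+O\big(\xi_k^2\,\eta(1/\xi_k)\,e^{-\xi_k^2(T-t)/2}\big).
\]
Integrate this along $X$. The $k$th summand of $a_0^2-a^2$ contributes $\frac12w_kU_k$, where
\[
U_k=\xi_k^2\int_0^T\chi\big(\xi_k^2(T-t)\big)e^{-\theta_k\xi_k^2(T-t)}\cos^2(\xi_kX_t)\diff t\in[0,1].
\]
The summand with index $j\ne k$ contributes at most $m_k\varepsilon_jQ^{2(k-j)}\exp(-Q^{2(k-j)}/2)$ in absolute value. Since $\varepsilon_j\le2^{|j-k|}\varepsilon_k$, these terms add up to at most $C_1Q^{-2}w_k$, with $C_1$ an absolute constant. It\^o's formula yields
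\begin{equation}\label{eq:bias}
\cos(\xi_kX_T)\ge M_k+\tfrac12w_kU_k-C_1Q^{-2}w_k-C\eta(1/\xi_k)-e^{-\xi_k^2T/2}.
\end{equation}
Here $M_k$ is the terminal value of a martingale started at zero, whose predictable bracket has density at most $C\xi_k^2e^{-\xi_k^2(T-t)}$. By the Kunita--Watanabe inequality, $|\E M_jM_k|\le CQ^{-|j-k|}$.

Let $t_k=T-2\xi_k^{-2}$. For $t\in[t_k,T]$, the conditional form of \eqref{eq:duh} and \eqref{eq:cos} give
\[
\big|\E[\cos(2\xi_kX_t)\mid\F_{t_k}]\big|\le e^{-2\xi_k^2(t-t_k)}+C(m+\eta)(1/\xi_k).
\]
Hence $\E[U_k\mid\F_{t_k}]\ge c_0$ for all large $k$, where $c_0>0$ depends only on $\chi$. Fix $Q$ with $C_1Q^{-2}\le c_0/4$. Since $U_k$ is $\F_{t_{k+1}}$-measurable, the bounded variables $U_k-\E[U_k\mid\F_{t_k}]$ are orthogonal.

\emph{A null set carrying the law.} Let
\[
W_n=\sum_{k\le n}w_k^2,\qquad S_n(y)=W_n^{-1}\sum_{k\le n}w_k\cos(\xi_ky).
\]
The last two terms of \eqref{eq:bias} are summable in $k$. It follows that $S_n(X_T)\ge c_0/4+\Delta_n$, where $\E\Delta_n^2=O(W_n^{-1})\to0$. On the other hand, $S_n$ is $2\pi$-periodic and $\int_0^{2\pi}S_n^2=\pi/W_n\to0$. Along a subsequence, $\Delta_n\to0$ almost surely and $S_n\to0$ Lebesgue almost everywhere. The set on which $\liminf S_n\ge c_0/4$ along this subsequence is Lebesgue null and contains $X_T$ almost surely.
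\end{proof}

\section{Concluding remarks}

For scalar time-homogeneous Markov solutions satisfying Assumption \ref{ass} and \eqref{eq:drift}, the constant in \eqref{eq:source} depends on the jumps only through a bound on their truncated second moment. Once the jump amplitudes may depend on time, the decay of $m(r)$ becomes decisive, and boundedness and existence of the density are governed by two different integral tests.

We have not studied existence or uniqueness for \eqref{eq:sde} with Borel coefficients, and Theorems \ref{thm:main} and \ref{thm:analytic} say nothing about weak solutions that are not part of a Markov family. We do not claim that the exponent $d/(d-1)$ is optimal for $d\ge2$. The results of Section \ref{sec:appl} are proved for a scalar state, a constant diffusion coefficient and a bounded drift.

\appendix

\section{Proof of preliminary results}\label{app:prelim}

\begin{proof}[Proof of Lemma \ref{lem:occ}]
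It suffices to treat $f\in C_c(\R^d)$ with $f\ge0$ and $\|f\|_{L^d}=1$. Indeed, after integration over an event in $\F_\tau$, the estimate for such $f$ shows that the occupation measure has a density in the dual of $L^d$, with the corresponding norm bound.

There is a convex $1$-Lipschitz function $u$ on $\R^d$ with $\Delta u\ge cf$ in the sense of distributions. For $d=1$, take $u=f*|\cdot|$. For $d\ge2$, we use the theorems of Brenier and McCann \cite[Theorems 2.12 and 4.8]{Villani}, as in the transport proof of the isoperimetric inequality. They provide a convex $u$ whose gradient maps $f^d\diff y$ to the uniform law on the unit ball $B_1$, and whose Alexandrov Hessian satisfies $\det D^2u=|B_1|f^d$ almost everywhere on $\{f>0\}$. We may take $u$ to be the supremum of its supporting affine functions with slopes in $B_1$, so that it is $1$-Lipschitz. The distributional Laplacian dominates the Alexandrov one, and the arithmetic-geometric mean inequality gives $\Delta u\ge cf$.

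Let $u_\varepsilon$ and $f_\varepsilon$ be mollifications. In It\^o's formula for $u_\varepsilon(\bar Y)$, the correction terms of the small jumps are nonnegative by convexity. Ellipticity therefore gives
\begin{align*}
c\int_\tau^{\tau+h}f_\varepsilon(\bar Y_s)\diff s\le{}&u_\varepsilon(\bar Y_{\tau+h})-u_\varepsilon(\bar Y_\tau)-\sum_s\big(u_\varepsilon(\bar Y_s)-u_\varepsilon(\bar Y_{s-})\big)\\
&-\int_\tau^{\tau+h}\nabla u_\varepsilon(\bar Y_{s-})\cdot\mathrm d(A+M)_s ,
\end{align*}
where the sum runs over the $n$ large jumps in $(\tau,\tau+h]$. The first line on the right is the sum of the increments of $u_\varepsilon(\bar Y)$ between these jumps. It is at most
\[
2(1+n)\sup_{s\le h}|(A+M)_{\tau+s}-(A+M)_\tau| .
\]
We have $\E[(1+n)^2\mid\F_\tau]\le C$ and $Kvh\le\sqrt h$. By the Cauchy--Schwarz and Doob inequalities, this expression has conditional expectation at most $C\sqrt h$. The last integral contributes at most $Kvh$ in conditional expectation. Letting $\varepsilon\downarrow0$ proves \eqref{eq:occ}.

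Summing over consecutive intervals of length $h=t\wedge h_0$ gives
\[
\|R_{1/t}f\|_\infty\le Cth^{-1/2}\|f\|_{L^d}\le C(\sqrt t+vt)\|f\|_{L^d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ball}]
By symmetry and additivity, assume that $b\ge v$ on $D$ and that $f$ is supported in a closed interval $U$ of length $1/v$. Then $A'\ge v$. Put $t_*=1/(4K)$ and $s_*=64K/v^2$. For a bounded stopping time $\tau$, Doob's inequality on dyadic intervals gives
\[
\PP\big(|M_{\tau+s}-M_\tau|>vs/2\text{ for some }s\ge s_*\,\big|\,\F_\tau\big)\le\sum_{k\ge0}\frac{K2^{k+1}s_*}{(v2^ks_*/2)^2}=\frac14 .
\]
A large jump occurs in $(\tau,\tau+t_*]$ with conditional probability at most $\frac14$. Outside these two events, $\bar Y_{\tau+s}-\bar Y_\tau\ge vs/2>1/v$ whenever $s_*\le s\le t_*$.

Let $\tau_1$ be the first time at which $\bar Y\in U$, and let $\tau_{k+1}=\inf\{t\ge\tau_k+s_*:\bar Y_t\in U\}$. The preceding observation gives $\PP(\tau_{k+1}\le t_*)\le\frac12\PP(\tau_k\le t_*)$. Each interval $[\tau_k,\tau_k+s_*]$ is covered by a bounded number of intervals of length $h_0$. By \eqref{eq:occ},
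\[
\int_0^{t_*}P_sf(x)\diff s\le\sum_{k\ge1}\PP(\tau_k\le t_*)\,\frac Cv\|f\|_{L^1}\le\frac Cv\|f\|_{L^1}.
\]
This holds for every $x\in D$, and the semigroup property gives the bound on $R_1f$.
\end{proof}

\section{Auxiliary results}

This appendix uses the notation of Section \ref{sec:appl}. The first lemma says that, at scale $r$, the jumps act like an additional variance $\mu_s(r)$, up to an error that is summable over scales.

\begin{lemm}[An expansion of the jump operator]\label{lem:exp}
Let $f\in C^3_b(\R)$, $0<r\le2$ and $s\in[0,T]$. Put
\[
f^*_{r,\ell}(y)=\max_{0\le j\le3}\ \sup_{|h|\le\ell}r^j|f^{(j)}(y+h)| .
\]
If $\E f^*_{r,\ell}(X_s)\le\Lambda\ell/r$ for all $\ell\ge r$, then
\[
\E\big|\J_sf(X_s)-\tfrac12\mu_s(r)f''(X_s)\big|\le C\big(\Lambda r^{-2}\eta(r)+\|f\|_\infty\big).
\]
For $f(y)=\cos(\xi y)$ with $|\xi|r\le2$, we have the pointwise bound
\begin{equation}\label{eq:cos}
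\big|\J_sf-\tfrac12\mu_s(r)f''\big|\le Cr^{-2}\eta(r).
\end{equation}
\end{lemm}

\begin{proof}
Use Taylor's formula for $|z|\le r\wedge1$, and estimate each term separately for the remaining $z$. This gives
\begin{align*}
\big|\J_sf-\tfrac12\mu_s(r)f''\big|\le{}&f^*_{r,r}\Big(\frac Kr+\int_{|z|\le r\wedge1}\frac{|z|^3}{r^3}\nu(\mathrm dz)\Big)\\
&+\int_{r<|z|\le1}\Big(f^*_{r,|z|}+\frac{2|z|}rf^*_{r,r}\Big)\nu(\mathrm dz)+2K\|f\|_\infty .
\end{align*}
Both assertions follow from the definition of $\eta$.
\end{proof}

\begin{lemm}[Local averages]\label{lem:flat}
\leavevmode
\begin{itemize}
\item[(i)] Let $F$ range over a bounded subset of the Schwartz space, let $r\le2$, and let $T-s\le r^2$. With $C$ depending also on that subset,
\begin{align*}
\E\big|r^2\J_sF_r(X_s)-\tfrac12\mu_s(r)(F'')_r(X_s)\big|&\le C\eta(r)V(r),\\
\E\big|r^2\J_sF_r(X_s)\big|&\le C(m+\eta)(r)V(r).
\end{align*}
\item[(ii)] For each Schwartz function $F$, as $r\downarrow0$ and uniformly in the control,
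\[
\sup_{T-r^2\le t\le T}\Big|\E F_r(X_t)-G(r)\int F\Big|=o(V(r)).
\]
\end{itemize}
\end{lemm}

\begin{proof}
(i) We have $\PP(|X_s|\le u)\le(u+r)V(r)$ for all $u\ge0$. Hence every nonincreasing $\Psi\ge0$ satisfies
\[
\E\Psi(|X_s|)\le V(r)\Big(r\Psi(0)+\int_0^\infty\Psi\Big).
\]
Since $(F_r)^*_{r,\ell}(y)\le Cr^{-1}\big(1+(|y|-\ell)^+/r\big)^{-2}$, Lemma \ref{lem:exp} applies with $\Lambda=CV(r)$. It remains to note that $r^2\|F_r\|_\infty\le C\eta(r)$ and $\E|(F'')_r(X_s)|\le CV(r)$.

(ii) Put $t'=T-r^2$. By \eqref{eq:duh} and (i),
\[
\E F_r(X_t)=\E(F*\phi_\theta)_r(X_{t'})+O\big((m+\eta)(r)V(r)\big),\qquad\theta=\sqrt{t-t'}/r\in[0,1].
\]
Write $F*\phi_\theta-(\int F)\phi=H'$. The left side has integral zero, so $H$ can be taken in a bounded subset of the Schwartz space. It remains to estimate $\E(H')_r(X_{t'})$.

For $s\le t'$ and $u=\sqrt{T-s}$, we have
\[
(H')_r*\phi_{\sqrt{t'-s}}=\frac ru\,(\widetilde H')_u,\qquad\widetilde H=H_{r/u}*\phi_{\sqrt{1-r^2/u^2}} .
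\]
The Fourier transform of $\widetilde H$ is $\widehat H(r\xi/u)\,e^{-(1-r^2/u^2)\xi^2/2}$. One of $r^2/u^2$ and $1-r^2/u^2$ is at least $\frac12$, so $\widetilde H$ also stays in a bounded subset of the Schwartz space. Applying \eqref{eq:duh} on $[0,t']$, together with (i) and $V(u)\le V(r)$, we obtain
\[
\big|\E(H')_r(X_{t'})\big|\le CV(r)\Big(\frac rT+\int_r^1\frac ru\,(m+\eta)(u)\frac{\mathrm du}u\Big).
\]
The bracket tends to zero as $r\downarrow0$, because $m+\eta$ is bounded on $(0,1]$ and vanishes at the origin.
\end{proof}

\end{document}
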